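\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{The Barker proposal: short proofs and a sharp condition\\ for geometric ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Barker proposal is designed to use gradients without losing the stability of the random walk Metropolis. Livingstone and Zanella support it with two theorems, one on robustness to tuning and one on geometric ergodicity for light-tailed targets. We prove the first, at full strength, by a single change of variables. The second cannot be proved as stated: we give a log-concave counterexample in every dimension $d\ge2$. We prove its conclusion in exactly the cases in which it is true, which include $d=1$ and all targets proportional to $\exp(-\alpha\|x\|^\beta)$ with $\beta>1$. One two-sided estimate of the transition density, used with the classical Lyapunov function $\pi^{-1/2}$, replaces the five lemmas of the original argument. No moment assumption on the proposal is needed.
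\end{abstract}

\section{Introduction}

Gradient information can make a Metropolis--Hastings algorithm much faster, but it can also make it fragile. A Langevin proposal moves by an amount proportional to the gradient of the log-target. It therefore overshoots when the step-size is too large or the tails are very light \citep{RT96b}. The Barker proposal of \citet{LZ}, henceforth LZ, uses the gradient only to choose the sign of the increment in each coordinate. Its design is studied further by \citet{Hird}, \citet{Vogrinc} and \citet{Vu}, and \citet{PV} review it alongside other robust samplers.

LZ state two theorems about the algorithm.\footnote{All statements and numbers quoted from LZ refer to the arXiv version of May 2020 and its supplement.} Their Theorem 4.1 says that if one coordinate of the target is shrunk by a factor $\lambda$, then the spectral gap is of exact order $\lambda$. The proof passes through two lemmas on isomorphic chains, a comparison lemma and the corresponding theorem for the random walk. Their Theorem 4.2, the more substantial result, asserts geometric ergodicity for every target whose tails are spherically symmetric, log-concave and lighter than exponential. The argument takes five lemmas. It finds the limit of the proposal in the tails, establishes a drift condition for the unadjusted proposal using $e^{s\|x\|_\infty}$ with $s$ large, and transfers this to the adjusted chain through a lower bound on the acceptance rate. We know of no other proof of either theorem.

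In this article we give short proofs of the first theorem and of a corrected form of the second. The correction is unavoidable. The lower bound on the acceptance rate in LZ contains a sign error, and \emph{their Theorem 4.2 is false as stated when $d\geq2$}. To our knowledge this has not been noted before. We identify the missing hypothesis and show that it is necessary as well as sufficient, so every true instance of the original statement is covered. Section \ref{sec:results} states the results and Section \ref{sec:discussion} discusses them. The supplement contains complete proofs and locates the error.

Several of our ingredients are borrowed. The Lyapunov function $\pi^{-1/2}$, and the way it reduces geometric ergodicity to a bound on the acceptance rate, come from the work of \citet{RT96a} and \citet{JH} on the random walk Metropolis. \citet{Atchade} takes a similar route for truncated Langevin proposals. That a vanishing acceptance rate prevents geometric ergodicity is also due to \citet{RT96a}. The scale invariance behind the robustness theorem was observed by LZ, so our proof of it is a more direct use of their idea. \citet{Grazzi} make a related change of variables in Dirichlet forms for randomized step sizes. What is new is the exact formula \eqref{eq:tails} for the exponents of the transition density, and the criterion and counterexample that follow from it. The only Markov chain result we use without proof is the standard drift theorem, on which LZ also rely.

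\subsection{Basic setup and notation}

The target $\pi$ is a positive probability density on $\R^d$ with $U:=\log\pi\in C^1(\R^d)$, and $U_i:=\partial_iU$. We write $\|\cdot\|$ for the Euclidean norm and $z^\pm:=\max\{\pm z,0\}$. For a current point $x$ and a proposal $y$ we always set $w:=y-x$.

Let $\mu$ be a symmetric probability density on $\R$, into which the step-size is absorbed, and let $\mu_d(w):=\prod_i\mu(w_i)$. A \emph{balancing function} is a map $g:(0,\infty)\to(0,\infty)$ with $g(t)=tg(1/t)$. The first-order locally-balanced proposal of LZ has density
\begin{equation}\label{eq:q}
q(x,y):=\prod_{i=1}^d\frac{g(e^{w_iU_i(x)})\,\mu(w_i)}{Z_i(x)},
\qquad Z_i(x):=\int g(e^{zU_i(x)})\mu(z)\,dz .
\end{equation}
The Barker proposal is the case $g(t)=t/(1+t)$, for which $Z_i\equiv1/2$ because $g(t)+g(1/t)=1$. The Metropolis--Hastings kernel is $P(x,dy)=p(x,y)dy+(1-a(x))\delta_x(dy)$, where
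\[
p(x,y):=\min\left\{q(x,y),\frac{\pi(y)}{\pi(x)}q(y,x)\right\},
\qquad a(x):=\int p(x,y)\,dy .
\]
Its spectral gap is
\begin{equation}\label{eq:gap}
\Gap(P):=\inf_{\varphi}\frac{1}{2\Var_\pi\varphi}\iint(\varphi(y)-\varphi(x))^2\,\pi(x)p(x,y)\,dx\,dy,
\end{equation}
where the infimum is over non-constant $\varphi\in L^2(\pi)$. The kernel is \emph{geometrically ergodic} if there are $C<\infty$, $\rho<1$ and $V:\R^d\to[1,\infty)$ such that, for all $x$,
\begin{equation}\label{eq:ge}
\|P^t(x,\cdot)-\pi\|_{TV}\le CV(x)\rho^t,\qquad t\ge1 .
\end{equation}
It is \emph{$\pi$-a.e.\ geometrically ergodic} if this holds for $\pi$-almost all $x$.

\section{Robustness and ergodicity results}\label{sec:results}

\subsection{Robustness to tuning}

For $\lambda>0$ let $\pi^{(\lambda)}(x):=\lambda^{-1}\pi(x_1/\lambda,x_2,\dots,x_d)$. Write $P^B_\lambda$ for the Metropolis--Hastings kernel with target $\pi^{(\lambda)}$ and the corresponding Barker proposal, with $\mu$ held fixed. For the product density $\mu_d$, Condition 2.1 of LZ reads as follows.

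\begin{condition}\label{cond:mu}
The density $\mu$ is bounded, and there is a $\lambda_0>0$ such that $\mu(\lambda z)\ge\mu(z)$ for all $z\in\R$ and $0<\lambda<\lambda_0$.
\end{condition}

\begin{theorem}\label{thm:tuning}
Assume Condition \ref{cond:mu} and let $S:=\{x:0\le x_1\le1\}$. Then for $0<\lambda<\lambda_0$,
\[
\Gap(P_1^B)\le\frac{\Gap(P^B_\lambda)}{\lambda}\le\frac{2\sup\mu}{\pi(S)} .
\]
In particular, if $\Gap(P_1^B)>0$ then $\Gap(P^B_\lambda)=\Theta(\lambda)$ as $\lambda\downarrow0$.
\end{theorem}

The last sentence is Theorem 4.1 of LZ. The upper constant depends on the target only through its first marginal, and avoids the factor $2^d$ that their comparison with the random walk introduces.

\subsection{Geometric ergodicity}

The next assumption is Condition 4.1 of LZ, written in terms of $\psi=-f$.\footnote{LZ give the range of $f$ as $(0,\infty)$. Since $f'\to-\infty$, this must be read as $\R$. They do not repeat the identity $g(t)=tg(1/t)$ in the statement of Theorem 4.2, but it is part of their definition of the proposal and their argument uses it.}

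\begin{condition}\label{cond:tails}
There are $R<\infty$ and a differentiable function $\psi$ such that $U(x)=-\psi(\|x\|)$ for $\|x\|>R$, where $\psi'$ is non-decreasing on $(R,\infty)$ and $\psi'(r)\to\infty$ as $r\to\infty$.
\end{condition}

We enlarge $R$ so that $\psi'>0$ on $(R,\infty)$, and set
\[
\kappa(r):=\psi'(r)/r .
\]
This is the curvature of $-U$ in the directions tangent to the sphere of radius $r$. The missing hypothesis asks that it be controlled by the radial curvature accumulated over a distance that the proposal can cover.

\begin{condition}\label{cond:curv}
There are $\Lambda\in(0,\infty)$ and $h>0$, with $\int_h^\infty\mu(z)dz>0$, such that for all large $r$
\[
\kappa(r)\le\Lambda\,\{1+\psi'(r+h)-\psi'(r)\}.
\]
\end{condition}

When $\mu$ has unbounded support, as in the Gaussian case, any $h>0$ is allowed and the condition concerns the target alone.

\begin{theorem}\label{thm:ge}
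Let $g$ be a bounded, non-decreasing balancing function, let $\inf_{|z|<\delta}\mu(z)>0$ for some $\delta>0$, and assume Condition \ref{cond:tails}.
\begin{enumerate}
\item[(i)] If $d=1$ or Condition \ref{cond:curv} holds, then $P$ is geometrically ergodic, with $V\propto\pi^{-1/2}$.
\item[(ii)] If $d\ge2$ and Condition \ref{cond:curv} fails, then $P$ is not $\pi$-a.e.\ geometrically ergodic, and $\Gap(P)=0$.
\end{enumerate}
\end{theorem}

Theorem 4.2 of LZ claims $\pi$-a.e.\ geometric ergodicity under the hypotheses in the first sentence, together with finiteness of all exponential moments of $\mu$. Part (i) needs no moments and holds from every starting point. The next result shows that part (i) covers the examples given by LZ, and that the situation in part (ii) does occur.

\begin{proposition}\label{prop:examples}
(i) Under Condition \ref{cond:tails}, Condition \ref{cond:curv} holds for every $\mu$ if $\kappa$ is eventually bounded or eventually non-decreasing. This includes $\pi(x)\propto\exp(-\alpha\|x\|^\beta)$ for all $\alpha>0$ and $\beta>1$.

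(ii) The log-concave density
\begin{equation}\label{eq:counter}
\pi(x)\propto\exp\left\{-\|x\|^3\big(5+3\cos\log\|x\|+3\sin\log\|x\|\big)\right\},
\end{equation}
extended continuously to the origin, satisfies Condition \ref{cond:tails} and violates Condition \ref{cond:curv} for every $\mu$.
\end{proposition}

For $d\ge2$, then, the usual Barker algorithm with Gaussian increments is not geometrically ergodic on \eqref{eq:counter} at any step-size, although all the hypotheses of LZ's Theorem 4.2 hold.

\section{Discussion}\label{sec:discussion}

Condition \ref{cond:curv} has a simple informal explanation. Far out in the tails, an inward move greatly increases the target density. The reverse move, however, runs against a large gradient and is very unlikely to be proposed. Local balance makes these two effects cancel to first order, so acceptance is decided by curvature. Radial curvature helps. Tangential curvature hurts near a coordinate axis, because there the other coordinates cannot be steered inwards. The target \eqref{eq:counter} has long stretches on which the first kind of curvature almost vanishes while the second is large.

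No such cancellation occurs for the random walk Metropolis, which is geometrically ergodic under Condition \ref{cond:tails} alone (Remark \ref{rem:rwm}). The Barker proposal therefore tolerates arbitrarily light tails, as LZ intended, but for $d\geq2$ it needs more regularity than the random walk. Since the obstruction we exhibit lies along the coordinate axes, it would be interesting to know whether the randomly rotated proposals of \citet{Vu} avoid it.

\newpage
\appendix
\begin{center}{\LARGE Supplement}\end{center}

\section{Tools for geometric ergodicity}

A set $K$ is \emph{small} if there are $t\ge1$ and a non-zero measure $\nu$ with $P^t(x,\cdot)\ge\nu$ for all $x\in K$. We use the drift theorem in the following form \citep[Theorem 16.0.1]{MT}. Let $P$ be $\phi$-irreducible and aperiodic with invariant distribution $\pi$. If
\begin{equation}\label{eq:drift}
PV\le\gamma V+b\,\I_K
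\end{equation}
for some $V:\R^d\to[1,\infty)$, $\gamma<1$, $b<\infty$ and small set $K$, then \eqref{eq:ge} holds for all $x$ with this $V$.

Both parts of Theorem \ref{thm:ge} are read off from the next lemma. Define the continuous functions
\[
F(x,y):=\sum_i\big(w_iU_i(x)\big)^-,\qquad
H(x,y):=U(x)-U(y)+\sum_i\big(w_iU_i(y)\big)^+ .
\]

\begin{lemma}\label{lem:p}
If $g$ is a bounded, non-decreasing balancing function, there is a $c<\infty$ such that
\begin{equation}\label{eq:twosided}
c^{-1}\mu_d(w)\,e^{-\max\{F,H\}}\le p(x,y)\le c\,\mu_d(w)\,e^{-\max\{F,H\}} .
\end{equation}
If Condition \ref{cond:tails} holds and both $r:=\|x\|$ and $s:=\|y\|$ exceed $R$, then
\begin{equation}\label{eq:tails}
F=\kappa(r)\sum_i(w_ix_i)^+,\qquad
H=\kappa(s)\Big\{\sum_i(w_iy_i)^+-(rs-x\cdot y)\Big\}-D,
\end{equation}
where $D:=\int_s^r(\psi'(v)-\psi'(s))\,dv\ge0$.
\end{lemma}

\begin{proof}
Let $M:=\sup g$. Monotonicity for $t\ge1$, and $g(t)=tg(1/t)$ for $t<1$, give
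\[
g(1)\min\{1,t\}\le g(t)\le M\min\{1,t\}.
\]
By the symmetry of $\mu$ it follows that $g(1)/2\le Z_i\le M$. (Except for the upper bound on $g$, these inequalities also appear in LZ's Lemma C.5.) Since $\min\{1,e^z\}=e^{-z^-}$, the density $q(x,y)$ is within a factor $c:=(2M/g(1))^d$ of $\mu_d(w)e^{-F}$. In the same way, $q(y,x)\pi(y)/\pi(x)$ is within a factor $c$ of $\mu_d(w)e^{-H}$. This proves \eqref{eq:twosided}.

In the tails $U_i(x)=-\kappa(r)x_i$, which gives the formula for $F$. Using $z^-=z^+-z$ and $w\cdot y=s^2-x\cdot y$, it also gives
\[
H=\psi(s)-\psi(r)+\kappa(s)\Big\{\sum_i(w_iy_i)^+-s^2+x\cdot y\Big\}.
\]
Now substitute $\psi(r)-\psi(s)=D+\kappa(s)(rs-s^2)$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:tuning}}

Let $Tx:=(\lambda x_1,x_2,\dots,x_d)$. Then $\pi^{(\lambda)}(Tx)=\pi(x)/\lambda$ and $(Tw)_i\,(\partial_i\log\pi^{(\lambda)})(Tx)=w_iU_i(x)$. So the Barker proposal for $\pi^{(\lambda)}$ has density $\mu_d(Tw)k(x,y)$ at $(Tx,Ty)$, where $k(x,y):=\prod_i2/(1+e^{-w_iU_i(x)})$. Substituting $(Tx,Ty)$ in \eqref{eq:gap}, with Jacobian $\lambda^2$, gives
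\[
\frac{\Gap(P^B_\lambda)}{\lambda}
=\inf_\varphi\frac{1}{2\Var_\pi\varphi}\iint(\varphi(y)-\varphi(x))^2
\min\{\pi(x)k(x,y),\pi(y)k(y,x)\}\,\mu_d(Tw)\,dx\,dy .
\]
On the right $\lambda$ appears only in the factor $\mu(\lambda w_1)\ge\mu(w_1)$, which proves the lower bound.

For the upper bound take $\varphi=\I_S$. The integrand is symmetric in $x$ and $y$, so the right-hand side is at most
\[
\frac{1}{\pi(S)\pi(S^c)}\int_{S^c}\pi(x)\int_Sk(x,y)\mu_d(Tw)\,dy\,dx .
\]
The inner integral factorises over coordinates. The first contributes at most $2\sup\mu$, and each of the others contributes $1$. \qed

\subsection{Proof of Theorem \ref{thm:ge}(i)}

Let $V:=(\sup\pi/\pi)^{1/2}$. Since $F\ge0$ and $H\ge U(x)-U(y)$, \eqref{eq:twosided} gives $p(x,y)\le c\,\mu_d(w)\min\{1,\pi(y)/\pi(x)\}$. Hence
\begin{equation}\label{eq:PV}
\frac{PV(x)}{V(x)}\le1-a(x)+c\int e^{-|U(x+w)-U(x)|/2}\,\mu_d(w)\,dw .
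\end{equation}
We show that $\limsup_{\|x\|\to\infty}PV(x)/V(x)<1$. Let $x$ tend to infinity along a sequence attaining this upper limit. After passing to a subsequence and reflecting coordinates, which preserves the hypotheses, we may assume that every $x_i\ge0$ and that $x/r$ converges to a unit vector $u$. Limits in Steps 1 and 2 are along this sequence, with $w$ fixed and $y=x+w$. Note that $s-r\to u\cdot w$.

\medskip\noindent\emph{Step 1: the integral in \eqref{eq:PV} tends to zero.}
Almost every $w$ has $u\cdot w\ne0$. For such $w$ we have $|\psi(s)-\psi(r)|\to\infty$, because $\psi'\to\infty$. The claim follows by dominated convergence.

\medskip\noindent\emph{Step 2: $\liminf a(x)>0$.}
By \eqref{eq:twosided} and Fatou's lemma, it is enough to find $\epsilon>0$ and a set $W$ of positive $\mu_d$-measure such that each $w\in W$ eventually has $F=0$ and $H\le\epsilon$. If $d=1$ take $W=(-\infty,0)$, for which \eqref{eq:tails} eventually gives $F=0$ and $H=-D\le0$.

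Otherwise take $h$ and $\Lambda$ from Condition \ref{cond:curv}. Choose $\epsilon>0$ with $\int_{h+\epsilon}^\infty\mu(z)dz>0$, set $\eta:=\sqrt{\epsilon/(\Lambda d)}$, and let
\[
W:=\{w:\ w_i<-h-\epsilon\text{ if }u_i>0,\ \text{ and }-\eta<w_i<0\text{ if }u_i=0\}.
\]
This set has positive $\mu_d$-measure. Fix $w\in W$. Then $F=0$, since every $w_ix_i\le0$. If $u_i>0$ then eventually $w_iy_i<0$, while if $u_i=0$ then $w_iy_i\le w_i^2\le\eta^2$. So eventually
\[
\sum_i(w_iy_i)^+\le\epsilon/\Lambda .
\]
Moreover $r-s\to-u\cdot w>(h+\epsilon)\sum_iu_i\ge h+\epsilon$. Keeping only the part of the integral $D$ over $[s+h,s+h+\epsilon]$, we eventually have
\[
D\ge\epsilon\{\psi'(s+h)-\psi'(s)\}\ge\epsilon\kappa(s)/\Lambda-\epsilon .
\]
Since $rs\ge x\cdot y$, the last two displays and \eqref{eq:tails} give $H\le\epsilon$.

\medskip\noindent\emph{Step 3: conclusion.}
By Steps 1 and 2, $PV\le\gamma V$ outside some closed ball $K$, with $\gamma<1$. On $K$, \eqref{eq:PV} shows that $PV\le(1+c)V$ is bounded. Thus \eqref{eq:drift} holds.

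It remains to make the routine check of the other hypotheses of the drift theorem. By \eqref{eq:twosided}, $p(x,y)$ is bounded away from zero when $x$ and $y$ range over a bounded set with $\|y-x\|<\delta$. Let $K'$ be any ball and let $t>3\operatorname{diam}(K')/\delta$ be an integer. Join $x,y\in K'$ by $t$ equal steps, and integrate each intermediate point over a ball of radius $\delta/3$. This gives $P^t(x,dy)\ge c'\,\I_{K'}(y)dy$ for all $x\in K'$, with $c'=c'(K',t)>0$. As this holds for every ball and all large $t$, balls are small and $P$ is Lebesgue-irreducible and aperiodic. \qed

\begin{remark}\label{rem:rwm}
For the random walk proposal $q(x,y)=\mu_d(w)$, inequality \eqref{eq:PV} holds with $c=1$ and Steps 1 and 3 go through in the same way. Step 2 is immediate, since any $w$ with $u\cdot w<0$ is eventually accepted with probability one. This is the spherical case of the result of \citet{JH}.
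\end{remark}

\subsection{Proof of Theorem \ref{thm:ge}(ii)}

Let $L:=\sup\{h:\int_h^\infty\mu(z)dz>0\}\in(0,\infty]$, and take $h_n\in(0,L)$ with $h_n\uparrow L$. Since Condition \ref{cond:curv} fails, there are $\ell_n>\max\{n,h_n,R\}$ with
\[
\kappa(\ell_n)\ge n\{1+\psi'(\ell_n+h_n)-\psi'(\ell_n)\}\ge n .
\]
Put $r=\ell_n+h_n$ and $x=(r,0,\dots,0)$, suppressing the dependence on $n$. Fix $w$ with $0<|w_1|<L$ and $\tau:=\sum_{i\ge2}w_i^2>0$. As $d\geq 2$, this covers $\mu_d$-almost every $w$. We claim that $\max\{F,H\}\to\infty$ as $n\to\infty$.

If $w_1>0$, then $F=\psi'(r)w_1\to\infty$. If $w_1<0$, then $r-s\to|w_1|\in(0,L)$, so eventually $\ell_n\le s\le r\le2\ell_n$. The monotonicity of $\psi'$ then gives
\[
\kappa(s)\ge\kappa(\ell_n)/2,\qquad
D\le(r-s)\{\psi'(r)-\psi'(\ell_n)\}\le\|w\|\,\kappa(\ell_n)/n .
\]
Since $y_i=w_i$ for $i\ge2$, we also have
\[
\sum_i(w_iy_i)^+\ge\tau,\qquad
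rs-x\cdot y=r(s-y_1)=\frac{r\tau}{s+y_1}\to\frac\tau2 .
\]
The expression in braces in \eqref{eq:tails} is therefore eventually at least $\tau/3$, so that
\[
H\ge\kappa(\ell_n)\left(\frac{\tau}{6}-\frac{\|w\|}{n}\right)\to\infty .
\]
This proves the claim.

By \eqref{eq:twosided}, $a$ is bounded above by $\bar a(x):=c\int e^{-\max\{F,H\}}\mu_d(w)dw$. Dominated convergence shows that $\bar a$ is continuous and tends to zero along our sequence. So for each $\epsilon>0$ there is a ball $K$ with $0<\pi(K)\le1/2$ on which $a\le\epsilon$. Taking $\varphi=\I_K$ in \eqref{eq:gap} gives $\Gap(P)\le2\epsilon$, and hence $\Gap(P)=0$.

Finally, $\pi$ has no atoms, so $\|P^t(x,\cdot)-\pi\|_{TV}\ge P^t(x,\{x\})\ge(1-a(x))^t$. If \eqref{eq:ge} held for almost every $x$, we would have $a\ge1-\rho$ almost everywhere. Choosing $\epsilon<1-\rho$ gives a contradiction. \qed

\subsection{Proof of Proposition \ref{prop:examples}}

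(i) Take any $h>0$ with $\int_h^\infty\mu(z)dz>0$. The bounded case is immediate. If $\kappa$ is eventually non-decreasing, then for large $r$
\[
\psi'(r+h)-\psi'(r)=(r+h)\kappa(r+h)-r\kappa(r)\ge h\kappa(r),
\]
so we may take $\Lambda=1/h$. For $\pi(x)\propto\exp(-\alpha\|x\|^\beta)$ we have $\kappa(r)=\alpha\beta r^{\beta-2}$, which falls under one of the two cases.

(ii) Up to an additive constant, $\psi(r)=r^3(5+3\cos\log r+3\sin\log r)$. Differentiating gives
\[
\psi'(r)=3r^2(5+4\cos\log r+2\sin\log r)\ge r^2,\qquad
\psi''(r)=30r(1+\cos\log r)\ge0 .
\]
So $\psi$ is convex and increasing, with $\psi'(r)\to0$ as $r\downarrow0$ and $\psi'(r)\to\infty$ as $r\uparrow\infty$. Thus \eqref{eq:counter} defines a log-concave density with $U\in C^1(\R^d)$, and Condition \ref{cond:tails} holds.

Take $\ell_n\uparrow\infty$ with $\cos\log\ell_n=-1$, so that $\kappa(\ell_n)=3\ell_n\to\infty$. Fix any $h>0$. For $v\in[\ell_n,\ell_n+h]$ we have $1+\cos\log v=1-\cos\log(v/\ell_n)\le h^2/(2\ell_n^2)$. Therefore
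\[
\psi'(\ell_n+h)-\psi'(\ell_n)\le15h^3(\ell_n+h)/\ell_n^2\to0,
\]
and Condition \ref{cond:curv} fails. \qed

\section{The error in the earlier argument}

Lemma C.8 of LZ asserts that $\liminf_{\|x\|\to\infty}a(x)>0$ without Condition \ref{cond:curv}. With $f=-\psi$, its proof rewrites
\[
\sum_i\min\{-w_iU_i(y),0\}\qquad\text{as}\qquad
\frac{f'(\|y\|)}{\|y\|}\sum_i\min\{-w_iy_i,0\}.
\]
The factor $f'(\|y\|)$ is negative, so each minimum in the second expression should be a maximum. The slip removes the cost of proposing the reverse move, and leads to the conclusion that $H\to-\infty$ on a set of inward moves. That conclusion already fails for the standard Gaussian on $\R$, where \eqref{eq:tails} gives $H=-w^2/2$ for every inward move that does not cross the origin, however large $|x|$ is.

\end{document}
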